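# Sharp limits to averaging Hill's estimators over convex combinations: a phase transition at tail exponent four

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Lee (2017) estimate the tail exponent $\alpha$ of a regularly varying $d$-vector by averaging the Hill's estimators of its convex combinations. For nonnegative vectors and a common tail sample fraction, we find the largest factor, over all spectral measures, by which this averaging reduces the asymptotic variance. With nonnegative weights, the factor is of order $d$ for $\alpha<4$, $d\sqrt{\log d}$ for $\alpha=4$, and $d^{\alpha/4}$ for $\alpha>4$. More generally, we determine it, up to constants depending only on $\alpha$, for every grid resolution and every bound on the negative part of the weights. In a local model where the biases on a finite grid are only known to lie between zero and a few standard errors, the limit for nonnegative weights also applies to every valid upper confidence bound for $1/\alpha$.

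**Keywords** Tail exponent · Multivariate regular variation · Hill's estimator · Optimal weights · Lower bound

## 1 Introduction

The convex combinations of a regularly varying random vector typically share one tail exponent, so a multivariate sample yields many versions of the estimator of Hill (1975). Dematteo and Clémençon (2016) combine the componentwise versions with nonnegative weights. Daouia et al. (2024) develop optimal pooling with signed weights, and Necir (2026) pools finitely many directional estimators under censoring. Kim and Lee (2017) average over the whole simplex of convex combinations. They compute their weights on a grid of resolution $r$ and leave the choice of $r$ open. These works optimize the weights for a given covariance. For lower bounds in the univariate problem, see Hall and Welsh (1984) and Drees (2001).

In this study, we ask how much the average of Kim and Lee can gain. Averaging over $d$ independent components divides the variance by $d$. The simplex contains infinitely many combinations, but they all lie in a $d$-dimensional linear space, which forces their extremes to overlap. For nonnegative vectors, we bound this overlap from below and construct spectral measures that attain the bound up to constants.

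With nonnegative weights, the gain can exceed the order $d$ if and only if $\alpha\ge4$. With signed weights, it can do so if and only if $\alpha>2$, and we determine how much negative mass and how fine a grid are needed. For unrestricted weights, an upper bound $d^{\max(1,\alpha/2)}$ on the gain follows from the classical bound on the total sensitivity of a subspace of $L_\alpha$ (cf. Lewis 1978; Woodruff and Yasuda 2023). For nonnegative weights and $\alpha>2$, that bound turns out to be too large by a power of $d$. To our knowledge, the transition at $\alpha=4$ and the trade-off in Theorem 1 are new.

Section 2 states the results, Sect. 3 gives two small examples, and Sect. 4 discusses the scope of the results. All proofs are in Sect. 5.

## 2 Main result

Let $U,U_1,U_2,\ldots$ be i.i.d. random vectors in $[0,\infty)^d$, $d\ge2$. Suppose that, for each $t>0$,
$$
\frac{P(|U|>tx,\ U/|U|\in\cdot)}{P(|U|>x)}\longrightarrow t^{-\alpha}\sigma(\cdot)\quad\text{weakly as }x\to\infty. \tag{1}
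$$
We call $\alpha>0$ the tail exponent and $\sigma$ the spectral measure, and we let $\Theta\sim\sigma$. Let $\mathcal S_d$ be the set of probability measures on the nonnegative part of the unit sphere under which no coordinate vanishes almost surely. Denote the simplex and its grids by
$$
\Lambda_\infty=\{\lambda\in[0,1]^d:\lambda_1+\cdots+\lambda_d=1\},\qquad \Lambda_r=\Lambda_\infty\cap r^{-1}\mathbb Z^d\quad(r\in\mathbb N).
$$

Let $k=k_n\to\infty$ with $k=o(n)$, and let $U^{(\lambda)}_{(i)}$ be the $i$th largest of $\lambda'U_1,\ldots,\lambda'U_n$. For a finite signed measure $\varphi$ on $\Lambda_\infty$ with total mass one, put
$$
H_n(\lambda)=\frac1k\sum_{i=1}^k\log\frac{U^{(\lambda)}_{(i)}}{U^{(\lambda)}_{(k+1)}},\qquad H_n(\varphi)=\int H_n(\lambda)\,\varphi(d\lambda),
$$
with $H_n(\lambda)=0$ if the denominator vanishes. Theorem 1 of Kim and Lee (2017) states that, under their conditions A1–A3, $\sqrt k\{\alpha H_n(\varphi)-1\}$ is asymptotically normal. By Lemma 1 below, their expression for its variance reduces to
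$$
v(\varphi)=\iint K(\lambda,\mu)\,\varphi(d\lambda)\varphi(d\mu),\qquad K(\lambda,\mu)=E(a_\lambda\wedge a_\mu), \tag{2}
$$
where
$$
a_\lambda=(\lambda'\Theta)^\alpha/w(\lambda),\qquad w(\lambda)=E(\lambda'\Theta)^\alpha .
$$
Since $K(\lambda,\lambda)=1$, the number $1/v(\varphi)$ is the *gain* over a single Hill's estimator with the same $k$.

For $r\in\mathbb N\cup\{\infty\}$ and $\eta\in[0,\infty]$, let $\Gamma(r,\eta)$ consist of the finite signed measures $\varphi$ on $\Lambda_r$ with total mass one whose negative part has mass $\|\varphi^-\|\le\eta$. The largest possible gain is
$$
G_\alpha(d,r,\eta)=\sup_{\sigma\in\mathcal S_d}\ \sup_{\varphi\in\Gamma(r,\eta)}\frac1{v(\varphi)} .
$$
Throughout, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$. For $m\ge1$, set
$$
\chi_\alpha(m)=\begin{cases}1,&\alpha<4,\\ \sqrt{\log(em)},&\alpha=4,\\ m^{(\alpha-4)/2},&\alpha>4.\end{cases}
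$$

**Theorem 1** *Let $d\ge2$, $r\in\mathbb N\cup\{\infty\}$, $\eta\in[0,\infty]$ and $\bar\eta=\eta\wedge1$. If $\alpha\le2$, then $G_\alpha(d,r,\eta)=d$. If $\alpha>2$, then*
$$
G_\alpha(d,r,\eta)\ \asymp\ d\,\chi_\alpha\big(r\wedge\sqrt d\big)+\bar\eta d\,\big(r\wedge\sqrt{\bar\eta d}\big)^{\alpha-2}. \tag{3}
$$
*In particular, for nonnegative weights on the whole simplex,*
$$
G_\alpha(d,\infty,0)\asymp\begin{cases}d,&\alpha<4,\\ d\sqrt{\log d},&\alpha=4,\\ d^{\alpha/4},&\alpha>4.\end{cases}
$$

*Remark 1* A grid of fixed resolution gains at most $O(d)$, whatever the weights. For unrestricted weights with $\alpha>2$, or nonnegative weights with $\alpha>4$, the grid reaches the same maximal order as the simplex if and only if $r/\sqrt d$ is bounded away from zero.

On the whole simplex, negative weights raise the maximal order exactly when $\eta$ is of larger order than $d^{2/\alpha-1}$ for $2<\alpha<4$, $d^{-1/2}(\log d)^{1/4}$ for $\alpha=4$, and $d^{-1/2}$ for $\alpha>4$. Thus even a vanishing negative mass can improve the gain by a power of $d$.

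*Remark 2* The spectral measures and weights constructed in the proof have finite support. Moving the atoms of $\sigma$ slightly into the open orthant therefore changes $v(\varphi)$ arbitrarily little. After doing so, take $U=R\Theta$, where $R>0$ is independent of $\Theta$, has a smooth density, and satisfies $P(R>x)=x^{-\alpha}+x^{-\alpha-1}$ for large $x$. Then $\lambda'U$ has a continuous distribution and, for large $x$,
$$
P(\lambda'U>x)=w(\lambda)x^{-\alpha}+E(\lambda'\Theta)^{\alpha+1}x^{-\alpha-1}.
$$
This model satisfies A1–A3, with no asymptotic bias when $k=o(n^{2/(\alpha+2)})$. Hence imposing the conditions of Kim and Lee does not change Theorem 1.

We next show that the negative mass matters even when arbitrary procedures are allowed. Fix $\alpha$, $\sigma\in\mathcal S_d$, a finite $r$, the sequence $k$, and $\Delta\in[0,\infty)$. Let $\mathcal Q(\Delta)$ be the set of sequences $(Q_n)$ of laws on $[0,\infty)^d$ with the following properties:

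**B1** $Q_n$ satisfies (1) with spectral measure $\sigma$ and tail exponent $\alpha_n$, and $\alpha_n\to\alpha$.

**B2** For samples of size $n$ from $Q_n$, the vector $(\sqrt k\{\alpha_nH_n(\lambda)-1\})_{\lambda\in\Lambda_r}$ converges in law to $N(b,K)$ for some $b\in[0,\Delta]^{\Lambda_r}$.

Thus each bias lies between $0$ and $\Delta$ standard errors. Let $Q_\sigma$ be the law of $R\Theta$, where $R$ is independent of $\Theta$ and $P(R>x)=x^{-\alpha}$ for $x\ge1$. By Lemma 1, the constant sequence $Q_\sigma$ belongs to $\mathcal Q(\Delta)$, with $b=0$.

Let $\Phi$ be the standard normal distribution function and fix $z>0$. A sequence of statistics $T_n=T_n(U_1,\ldots,U_n)$ is a *valid upper bound* if $\liminf_n Q_n^n(T_n\ge1/\alpha_n)\ge\Phi(z)$ for every $(Q_n)\in\mathcal Q(\Delta)$. For $x>0$, put
$$
L_\sigma=\inf_{\varphi\in\Gamma(r,\infty)}\big\{x\sqrt{v(\varphi)}+\Delta\|\varphi^-\|\big\}. \tag{4}
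$$

**Theorem 2** (i) *Every valid upper bound satisfies*
$$
\limsup_{n\to\infty}Q_\sigma^n\big(\sqrt k(\alpha T_n-1)<L_\sigma\big)\le\Phi(x-z).
$$
*If $L_\sigma$ is replaced by any larger number, this inequality fails for some valid upper bound of the form $(1+c/\sqrt k)H_n(\varphi)$, where $c$ and $\varphi$ may depend on $K$.*

(ii) *If $\Delta\ge x$, the infimum in (4) is attained by nonnegative weights, and*
$$
\inf_{\sigma\in\mathcal S_d}L_\sigma\asymp x\,\big\{d\chi_\alpha(r\wedge\sqrt d)\big\}^{-1/2}.
$$

(iii) *If $\alpha>2$ and $r\ge\sqrt d$, then for every $\Delta\ge0$,*
$$
\inf_{\sigma\in\mathcal S_d}L_\sigma\asymp x\,\min\Big[\big\{d\chi_\alpha(\sqrt d)\big\}^{-1/2},\ d^{-\alpha/4}+\Big(\frac{\Delta}{xd}\Big)^{\alpha/(\alpha+4)}\Big].
$$

*Remark 3* Take $x=z=1.645$. If the biases may be as large as $1.645$ standard errors, then no valid 95% upper bound has a smaller asymptotic median excess at $Q_\sigma$ than the best average with nonnegative weights. Part (i) adapts to our setting the duality argument for Gaussian models of Donoho (1994) and Armstrong and Kolesár (2018). The orders in (ii) and (iii) come from Theorem 1.

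## 3 Examples

### 3.1 A gain larger than the dimension

Let $d=2$ and $\alpha=6$, and let $\sigma$ be uniform on $(1,0)'$, $(0,1)'$ and $(1,1)'/\sqrt2$. For the three points $\lambda\in\Lambda_2$, the probability measures $a_\lambda\,d\sigma$ are
$$
(8/9,\,0,\,1/9),\qquad(0,\,8/9,\,1/9),\qquad(1/10,\,1/10,\,8/10).
$$
Equal weights give $v(\varphi)=61/135<1/2$. Each combination draws most of its extremes from its own atom. The constructions in Sect. 5.3 arrange this for many more than $d$ atoms.

### 3.2 Vectors with components of both signs

Nonnegativity of $U$ cannot be dropped from Theorem 1. For general vectors, (2) holds with $(\lambda'\Theta)_+$ in place of $\lambda'\Theta$.

Let $d=2$ and $r\in\mathbb N$. For $0\le j\le r$, let $\sigma$ give mass proportional to $\delta^j$ to the direction of $x_j=(j+1,\,j+1-r)'$. Then $w>0$ on the simplex, because $x_r$ has positive entries. For $\lambda_i=(1-i/r,\,i/r)'$, we have $\lambda_i'x_j=j+1-i$, which is positive exactly when $j\ge i$.

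As $\delta\to0$, the measure $a_{\lambda_i}\,d\sigma$ therefore concentrates on the $i$th atom. Hence $K$ tends to the identity matrix on $\Lambda_r$, and the gain of equal weights tends to $r+1$. The gain is thus unbounded already in dimension two, for every $\alpha$.

## 4 Conclusion and discussion

For nonnegative vectors, we found the order of the largest variance reduction available to the estimator of Kim and Lee, jointly in the dimension, the grid resolution and the negative mass. The critical value $\alpha=4$ lies in the range, from 3 to 4.5, that they report for their stock return data.

Theorem 1 concerns the most favorable spectral measure, with $n\to\infty$ for fixed $d$ and a common $k$. A particular model may gain much less, and a spectral measure with one atom gains nothing. Likewise, Remark 1 does not give a finite-sample rule for $r$. The model of Theorem 2 restricts the bias only on the grid and at the sample fraction in use, so stronger second-order assumptions may permit tighter confidence bounds. The best constants in (3) remain open.

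## 5 Proofs

### 5.1 Preliminary results

The first lemma is known in substance: the asymptotic correlation of two Hill's estimators is a tail dependence coefficient (Dematteo and Clémençon 2016; Daouia et al. 2024). We record the form that we need. Put $\psi(a,u)=\{\log(a/u)-1\}I(u<a)$, and
$$
D=(n/k)|U|^{-\alpha},\qquad\psi_\lambda(U)=\psi\big(a_\lambda(U/|U|),D\big).
$$

**Lemma 1** *We have $E\int_0^\infty\psi(a_\lambda,u)\psi(a_\mu,u)\,du=K(\lambda,\mu)$. Under $Q_\sigma$,*
$$
\sqrt k\{\alpha H_n(\lambda)-1\}=k^{-1/2}\sum_{i=1}^n\psi_\lambda(U_i)+o_P(1), \tag{5}
$$
*and any finite collection of these variables is asymptotically centered normal with covariance $K$.*

After the substitution $u=s^{-\alpha}$, the integral in the lemma is $\alpha^2$ times the covariance given by Remark 1 and Eq. (10) of Kim and Lee (2017). This justifies (2).

*Proof* For $0<a\le b$, the substitution $u=ae^{-t}$ gives
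$$
\int_0^\infty\psi(a,u)\psi(b,u)\,du=a\int_0^\infty(t-1)\{t-1+\log(b/a)\}e^{-t}dt=a .
$$
This proves the first assertion. Under $Q_\sigma$, $D$ is uniform on $(0,n/k)$ and independent of $\Theta$, and $a_\lambda$ is bounded. For large $n$, therefore, $E\psi_\lambda=0$, $E\psi_\lambda\psi_\mu=(k/n)K(\lambda,\mu)$ and $E\psi_\lambda^4=O(k/n)$. Lyapunov's theorem gives the limit of the sums in (5).

Let $Y_i=\log(a_\lambda(\Theta_i)/D_i)$, let $N(t)=\#\{i:Y_i>t\}$, and let $t_n$ be the $(k+1)$th largest $Y_i$. For $t\ge-1$ and large $n$, $N(t)$ is binomial with mean $ke^{-t}$. By Chebyshev's inequality and monotonicity, $t_n=O_P(k^{-1/2})$, and $N(t)-N(0)=-kt+o_P(\sqrt k)$ uniformly over $|t|\le Ck^{-1/2}$ for each $C$. Hence $kt_n=N(0)-k+o_P(\sqrt k)$, and
$$
k\alpha H_n(\lambda)=\int_{t_n}^\infty N(t)\,dt=\sum_i(Y_i)_+-N(0)+k+o_P(\sqrt k).
$$
This is (5). □

We define the *profile* of a finite signed measure $\varphi$ as the random function
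$$
g(u)=\varphi\{\lambda:a_\lambda>u\},\qquad u\ge0 .
$$
By Fubini's theorem,
$$
E\int_0^\infty g\,du=\varphi(\Lambda_\infty),\qquad E\int_0^\infty g^2\,du=v(\varphi). \tag{6}
$$
In particular, $\sqrt v$ is a seminorm. We also write $f_\lambda=a_\lambda^{1/\alpha}$, which is linear in $\Theta$.

The next lemma is the standard inequality between trace and rank (cf. Welch 1974; Alon 2009).

**Lemma 2** *If $\pi$ is a finite measure and $x,y$ are bounded measurable maps into $\mathbb R^d$, then*
$$
\Big(\int x'y\,d\pi\Big)^2\le d\iint\{x(\lambda)'y(\mu)\}^2\,\pi(d\lambda)\pi(d\mu).
$$

*Proof* Let $A=\int xx'\,d\pi$. Almost everywhere, $x$ lies in the range of $A$, so $x'y=(A^{-1/2}x)'(A^{1/2}y)$ with the generalized inverse. Apply the Cauchy–Schwarz inequality, noting that $\int|A^{-1/2}x|^2d\pi\le d$ and that $\int y'Ay\,d\pi$ equals the double integral. □

The following bound ignores the signs of the weights. For $r=\infty$, the estimate of $E\sup_\lambda a_\lambda$ in its proof is the total sensitivity bound cited in Sect. 1.

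**Lemma 3** *Let $\varphi\in\Gamma(r,\infty)$. Then $1/v(\varphi)\le d$ if $\alpha\le2$, and $1/v(\varphi)\le d(r\wedge\sqrt d)^{\alpha-2}$ if $\alpha>2$.*

*Proof* The profile vanishes beyond $\sup_{\lambda\in\Lambda_r}a_\lambda$. By (6) and the Cauchy–Schwarz inequality, $1/v(\varphi)\le E\sup_{\lambda\in\Lambda_r}a_\lambda$.

Write $f_\lambda=\sum_ic_iX_i$ with $X_i=\Theta_i/(E\Theta_i^\alpha)^{1/\alpha}$. The $c_i$ are nonnegative and at most $r$ of them are nonzero. If $\alpha\le1$, then $c_i\le1$, so $a_\lambda\le\sum_iX_i^\alpha$. If $\alpha>1$, then $\sum_ic_i^\alpha\le Ef_\lambda^\alpha=1$, and Hölder's inequality gives
$$
a_\lambda\le\Big(\sum_{i:c_i>0}X_i^{\alpha/(\alpha-1)}\Big)^{\alpha-1}.
$$
The right side is at most $\sum_iX_i^\alpha$ for $\alpha\le2$, and at most $r^{\alpha-2}\sum_iX_i^\alpha$ for $\alpha>2$. Taking expectations gives the bounds $d$ and $dr^{\alpha-2}$.

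It remains to prove the bound $d^{\alpha/2}$ for $\alpha>2$. Let $A(\theta)$ be the maximum of $a_\lambda(\theta)$ over a finite set containing the vertices, attained at $\lambda(\theta)$. Apply Lemma 2 with
$$
d\pi=\frac{A\,d\sigma}{EA},\qquad x(\theta)=\frac{\lambda(\theta)}{w(\lambda(\theta))^{1/\alpha}},\qquad y(\theta)=\frac{\theta}{A(\theta)^{1/\alpha}} .
$$
Here $x(\theta)'y(\theta)=1$, and $\int\{x(\theta)'y\}^\alpha d\pi=1/EA$ for each $\theta$. Jensen's inequality gives $1\le d(EA)^{-2/\alpha}$. Now let the finite set increase to a dense subset of the simplex. □

### 5.2 The lower bound for the variance

**Proposition 1** *Let $\alpha>2$, $0\le\eta\le1$, $\sigma\in\mathcal S_d$ and $\varphi\in\Gamma(r,\eta)$. Then*
$$
1/v(\varphi)\lesssim d\chi_\alpha(r\wedge\sqrt d)+\eta d\,(r\wedge\sqrt{\eta d})^{\alpha-2}.
$$

*Proof* Put $\varepsilon=v(\varphi)$, which is positive by Lemma 3. Let $\tau=8\varepsilon$, $m=r\wedge\sqrt d$ and $\pi=\varphi^+$, so that $\|\pi\|\le2$. Let $g$, $g_+$ and $g_-$ be the profiles of $\varphi$, $\pi$ and $\varphi^-$. Then $g_+=g+g_-$, $E\int g_+\le2$ and $E\int g_-\le\eta$.

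*Step 1. A small variance forces much of the mass of $a_\lambda$ onto rarely shared peaks.* Define the random level $u_0=\inf\{u\ge0:g_+(u)\le\tau\}$, and let $I_\lambda=I(a_\lambda>u_0)$. Since $g_+$ is nonincreasing and right-continuous,
$$
\int I_\lambda\,\pi(d\lambda)=g_+(u_0)\le\tau . \tag{7}
$$
Also $g_+>\tau$ on $[0,u_0)$, so $Eu_0\le2/\tau$. By (6), $E\int_0^{u_0}g\le(\varepsilon Eu_0)^{1/2}\le1/2$. Therefore
$$
\int E(a_\lambda I_\lambda)\,\pi(d\lambda)\ge E\int_{u_0}^\infty g_+\,du\ge E\int_{u_0}^\infty g\,du\ge\frac12 . \tag{8}
$$

*Step 2. Low rank forces the peaks to interact.* Put
$$
M(\lambda,\mu)=E(f_\lambda f_\mu^{\alpha-1}I_\mu)=x(\lambda)'y(\mu),
$$
where $x(\lambda)=\lambda/w(\lambda)^{1/\alpha}$ and $y(\mu)=E(\Theta f_\mu^{\alpha-1}I_\mu)$ have nonnegative entries. With $s=1/(32m)$, we claim that
$$
\iint(M-s)_+^2\,d\pi\,d\pi\ge\frac1{256d}. \tag{9}
$$

Let $p_i(\lambda)=x_i(\lambda)y_i(\lambda)$ and $z_i=\sqrt{p_i}\,I\{p_i\ge1/(8r)\}$, where $1/\infty=0$. At most $r$ of the $p_i(\lambda)$ are nonzero, so $|z(\lambda)|^2\ge M(\lambda,\lambda)-1/8$. By (8), $\int|z|^2d\pi\ge1/4$. Lemma 2 shows that $\tilde M(\lambda,\mu)=z(\lambda)'z(\mu)$ satisfies $\iint\tilde M^2\ge1/(16d)$.

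Consider the pairs with $\tilde M<2s$. If $m=r$, they contribute nothing to this integral, because every nonzero value of $\tilde M$ is at least $1/(8r)$. If $m=\sqrt d$, they contribute at most $4(2s)^2=1/(64d)$. On the other pairs, $\tilde M-s\ge\tilde M/2$. Hence $\iint(\tilde M-s)_+^2\ge1/(128d)$.

Finally, the Cauchy–Schwarz inequality gives
$$
\tilde M(\lambda,\mu)\le\sum_i\sqrt{x_i(\lambda)y_i(\mu)}\sqrt{x_i(\mu)y_i(\lambda)}\le M(\lambda,\mu)\vee M(\mu,\lambda),
$$
and (9) follows by symmetry.

*Step 3. The interaction is controlled by the variance and the negative mass.* Let $\beta=2/\alpha<1$. Now $M(\lambda,\mu)$ is the mean of $I_\mu f_\lambda/f_\mu$ under the probability measure $a_\mu\,d\sigma$. By Jensen's inequality,
$$
(M(\lambda,\mu)-s)_+^2\le E\big\{I_\mu f_\mu^{\alpha-2}(f_\lambda-sf_\mu)_+^2\big\}\le E\big[I_\mu a_\mu^{1-\beta}\{a_\lambda^\beta-(s^\alpha a_\mu)^\beta\}_+\big].
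$$
Integrating in $\lambda$ and $\mu$ and using (9), we obtain
$$
\frac1{256d}\le E\int I_\mu a_\mu^{1-\beta}\int_{s^\alpha a_\mu}^\infty\beta u^{\beta-1}g_+(u)\,du\,\pi(d\mu)=A_1+A_2+A_3 .
$$
Here $A_1$ is the contribution of $u>a_\mu$. The terms $A_2$ and $A_3$ are the contributions of $g$ and $g_-$, respectively, on $s^\alpha a_\mu<u\le a_\mu$.

For $u>a_\mu$, we have $a_\mu^{1-\beta}u^{\beta-1}\le1$. Thus (7) gives $A_1\le2\tau$.

For $A_2$, let
$$
\kappa^2=\int_{s^\alpha}^1u^{2\beta-2}du=\alpha\int_1^{32m}t^{\alpha-5}dt\lesssim\chi_\alpha(m)^2 .
$$
This integral is the source of the transition at $\alpha=4$. Apply the Cauchy–Schwarz inequality first in $u$ and then in $(\Theta,\mu)$. By (6) and (7),
$$
A_2\le\kappa\,E\int a_\mu^{1/2}I_\mu\Big(\int g^2du\Big)^{1/2}\pi(d\mu)\le\kappa\,(2\tau\varepsilon)^{1/2}=4\kappa\varepsilon .
$$

We bound $A_3$ in two ways. On its range, $a_\mu^{1-\beta}u^{\beta-1}\le s^{2-\alpha}$, so
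$$
A_3\le(32m)^{\alpha-2}\tau\eta .
$$
Alternatively, extend the inner integral to $(0,\infty)$ and use Hölder's inequality and (7):
$$
A_3\le E\iint a_\mu^{1-\beta}(I_\mu a_\lambda)^\beta\,\pi(d\mu)\varphi^-(d\lambda)\le(2\eta)^{1-\beta}(\tau\eta)^\beta\le2\eta\tau^\beta .
$$

If $A_1+A_2\ge1/(512d)$, then $1/\varepsilon\lesssim d\chi_\alpha(m)$. Otherwise $A_3\ge1/(512d)$, and the two bounds on $A_3$ give
$$
1/\varepsilon\lesssim\min\{\eta d\,m^{\alpha-2},(\eta d)^{\alpha/2}\}=\eta d\,(r\wedge\sqrt{\eta d})^{\alpha-2}.\qquad\square
$$

### 5.3 Construction of the spectral measures

Let $X$ be a nonnegative random vector with finitely many values and no coordinate that vanishes almost surely. It defines the spectral measure
$$
\sigma(\cdot)=E\{|X|^\alpha I(X/|X|\in\cdot)\}/E|X|^\alpha .
$$
By homogeneity, (2) and (6) remain valid with $a_\lambda=(\lambda'X)^\alpha/E(\lambda'X)^\alpha$. In this subsection, profiles refer to this version of $a_\lambda$.

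It suffices to use at most $d$ coordinates, since a coordinate can be repeated. Every grid contains the vertices, so taking $X$ uniform on the unit vectors and $\varphi$ uniform on the vertices gives
$$
G_\alpha(d,r,\eta)\ge d . \tag{10}
$$
We may assume $r<\infty$, replacing $r=\infty$ by $\lceil\sqrt d\,\rceil$. We write $h_x(u)=I(u<x)$ for $u\ge0$.

**Lemma 4** *Let $V$ be uniform on an abelian group $\mathcal V$ of order $N$. Let $p\le r$. For $j=1,\ldots,p$, let $c_j$ be a homomorphism of $\mathcal V$ onto a group $F_j$, and let $\omega_j>0$. Put*
$$
W(\xi)=\sum_j\omega_jI\{c_j(\xi)=0\},\qquad\bar w=EW(V)^\alpha .
$$
*There are a vector $X=X(V)$ of dimension $\sum_j|F_j|$ and a probability measure $\varphi_0$ on $\Lambda_r$ whose profile is the nonrandom function*
$$
N^{-1}h_{W(0)^\alpha/\bar w}(u)+P\{W(V)^\alpha>\bar wu,\ V\ne0\}. \tag{11}
$$
*The first term has $L_2$ norm at most $N^{-1/2}$, and*
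$$
v(\varphi_0)\le\frac2N+\frac{2N}{W(0)^\alpha}\int_0^\infty\alpha t^{\alpha-1}P\{W(V)>t,\ V\ne0\}^2\,dt. \tag{12}
$$

*Proof* Let $t_1=r-p+1$ and $t_j=1$ for $j>1$. For $b\in F_j$, put $X_{j,b}=(\omega_j/t_j)I\{c_j(V)=b\}$. For $\xi\in\mathcal V$, let $\lambda_\xi\in\Lambda_r$ give weight $t_j/r$ to the coordinate $(j,c_j(\xi))$, for each $j$. Then $\lambda_\xi'X=W(V-\xi)/r$.

Take $\varphi_0=N^{-1}\sum_\xi\delta_{\lambda_\xi}$. As $\xi$ ranges over $\mathcal V$, so does $V-\xi$, which gives (11). The other assertions follow from (6) and $\bar w\ge W(0)^\alpha/N$. □

The homomorphisms come from the familiar set systems formed by graphs of polynomials (Kautz and Singleton 1964; DeVore 2007).

**Lemma 5** *Let $q\ge2$ and $N$ be powers of two, and let $\ell,m\in\mathbb N$ satisfy $m\le q\le N\le q^{\ell+1}$. Let $\mathcal V$ be the $\mathbb F_2$-vector space of order $N$. There are homomorphisms $c_1,\ldots,c_m$ of $\mathcal V$ onto $\mathbb F_q$ such that $Z(\xi)=\#\{j:c_j(\xi)=0\}$ satisfies*
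$$
Z(0)=m,\qquad Z(\xi)\le\ell\quad(\xi\ne0),\qquad P\{Z(V)>0\}\le m/q .
$$

*Proof* Identify $\mathcal V$ with an $\mathbb F_2$-subspace, containing the constants, of the polynomials over $\mathbb F_q$ of degree at most $\ell$. Let the $c_j$ be the evaluations at $m$ distinct points. They are surjective, so $EZ(V)=m/q$. A nonzero polynomial has at most $\ell$ roots. □

**Proposition 2** *For every $\alpha>0$, $G_\alpha(d,r,0)\gtrsim d\chi_\alpha(r\wedge\sqrt d)$.*

*Proof* For $\alpha<4$, this is (10).

*The case $\alpha>4$.* Take $\ell=\lceil\alpha\rceil$ and $m=\lfloor r\wedge\sqrt{d/2}\rfloor$. Let $q$ be the largest power of two not exceeding $d/m$, so that $q>m$. Let $N$ be the power of two in $[qm^{\alpha/2-1},2qm^{\alpha/2-1})$. Then $q\le N\le q^{\ell+1}$. Lemmas 5 and 4, with $W=Z$, use $mq\le d$ coordinates and give
$$
v(\varphi_0)\le\frac2N+\frac{2N\ell^\alpha}{m^\alpha}\Big(\frac mq\Big)^2\lesssim\frac1{qm^{\alpha/2-1}}\asymp\frac1{d\,m^{(\alpha-4)/2}} .
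$$

*The case $\alpha=4$.* Here we superpose many scales. Let $J=\lfloor\log_2(r\wedge d^{1/4})\rfloor$, so that $J+1\asymp\chi_4(r\wedge\sqrt d)^2$. By (10), we may assume $J\ge4$. Let $q$ be the largest power of two not exceeding $d/J$, and let $N$ be the power of two in $[qJ^{3/2},2qJ^{3/2})$.

For $0\le i<J$, put $m_i=2^i$ and $q_i=2^{-i}q$. Since $q_i\ge d^{3/4}/(2J)$ and $\sqrt d\ge4^J\ge8J^{5/2}$, we have $m_i\le q_i\le N\le q_i^2$. Lemma 5 with $\ell=1$ therefore gives functions $Z_0,\ldots,Z_{J-1}$ on the same group. Apply Lemma 4 to
$$
W=\sum_{i<J}2^{-i}Z_i .
$$
This uses $2^J-1\le r$ homomorphisms and $Jq\le d$ coordinates, and $W(0)=J$.

If $V\ne0$, each $Z_i(V)$ is $0$ or $1$. If moreover $W(V)>t>0$, the smallest $i$ with $Z_i(V)=1$ satisfies $2^{1-i}>t$. Thus
$$
P\{W(V)>t,\ V\ne0\}\le\sum_{i<J:\,2^i<2/t}\frac{4^i}q\le\frac6q\min(t^{-2},4^J)\,I(t<2).
$$
The integral in (12) is consequently $\lesssim J/q^2$, and
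$$
v(\varphi_0)\lesssim\frac1N+\frac N{J^3q^2}\asymp\frac1{qJ^{3/2}}\asymp\frac1{d\sqrt J}.\qquad\square
$$

With signed weights, the second term in (11) can be canceled. The difficulty is that each $a_\lambda$ has mean one, so a step $h_x$ with $x\neq1$ is not the profile of a single combination. The next lemma builds such steps with total variation bounded independently of the precision. Its halving argument resembles that of Hyers (1941).

**Lemma 6** *Let $B,J\in\mathbb N$, let $Y$ be uniform on $\mathbb Z/3B\mathbb Z$, and let $x\in[0,B]$ be a multiple of $B2^{-J}$. There are at most $3B(2J+1)$ nonnegative functions $A_i$ with $EA_i(Y)=1$, and real numbers $\zeta_i$ with $\sum_i|\zeta_i|\le7B$, such that*
$$
\sum_i\zeta_iI\{A_i(Y)>u\}=h_x(u)\quad\text{for all }u\ge0\text{ and all values of }Y .
$$

*Proof* Let $x_1,x_2,x_3\ge0$ have sum $3B$. The function equal to $x_1,x_2,x_3$ at $0,1,2$, and to zero elsewhere, has mean one. Summing the indicators over its $3B$ cyclic shifts gives $h_{x_1}+h_{x_2}+h_{x_3}$. Call this sum a triple. Its cost, meaning the sum of the absolute coefficients, is $3B$. We have $h_0=0$, and $h_B$ is one third of a triple, at cost $B$.

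Given $x$, choose $b\in\{0,B\}$ with $x'=2x-b\in[0,B]$, and put $y=3B-2x$. Then
$$
h_x=\tfrac12(h_x+h_x+h_y)-\tfrac12(h_{x'}+h_b+h_y)+\tfrac12h_b+\tfrac12h_{x'} .
$$
Both brackets are triples, and $x'$ is a multiple of $B2^{-(J-1)}$. If $h_{x'}$ costs at most $7B$, then $h_x$ costs at most $3B+B/2+7B/2=7B$. After $J$ steps we reach $0$ or $B$, having used at most $2J+1$ distinct triples. □

**Proposition 3** *For $\alpha>2$ and $0<\eta\le1$, $G_\alpha(d,r,\eta)\gtrsim\eta d\,(r\wedge\sqrt{\eta d})^{\alpha-2}$.*

*Proof* Put $m_*=r\wedge\sqrt{\eta d}$, $m=\lfloor m_*/8\rfloor$ and $\ell=\lceil\alpha\rceil$. By (10), we may assume that $\eta m_*^{\alpha-2}$ exceeds a large constant depending on $\alpha$. In particular, we may assume
$$
m\ge m_*/16,\qquad m\ge\ell^2,\qquad\eta m^{\alpha-2}\ge56\ell^\alpha .
$$
Let $q$ be the largest power of two not exceeding $d/(2m)$, and let $B=\lfloor\eta q/(14m)\rfloor$. Since $\eta q/(14m)>\eta d/(56m^2)>1$, we have $q\ge m$ and $B\ge\eta q/(28m)$. Let $N$ be the largest power of two not exceeding $B(m/\ell)^\alpha$. Then
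$$
q\le\frac{\eta qm^{\alpha-1}}{56\ell^\alpha}\le N\le q^{\ell+1},\qquad\text{and hence}\qquad N\gtrsim\eta d\,m_*^{\alpha-2}.
$$

Apply Lemmas 5 and 4 with $W=Z$. The second term of (11) is $\sum_{i=1}^\ell p_ih_{x_i}$, where
$$
p_i=P\{Z(V)=i,\ V\ne0\},\qquad\sum_ip_i\le\frac mq,\qquad x_i=\frac{i^\alpha}{\bar w}\le\frac{\ell^\alpha N}{m^\alpha}\le B .
$$
Let $J=\ell m$, and round each $x_i$ down to a multiple $\tilde x_i$ of $B2^{-J}$. Apply Lemma 6 to each $\tilde x_i$, with $Y$ independent of $V$. For every function $A$ that occurs, append the coordinate $A(Y)^{1/\alpha}$ to $X$. The number of new coordinates is at most
$$
3\ell B(2J+1)\le9\ell^2Bm\le\ell^2q\le mq,
$$
so the total dimension is at most $2mq\le d$.

At the vertex corresponding to a new coordinate, $a_\lambda=A(Y)$. Hence there is a signed measure $\zeta$ on the new vertices with profile $\sum_ip_ih_{\tilde x_i}$ and total variation at most $7Bm/q\le\eta/2$. Since $m/q\le1/B$ and $B2^J\ge Bm^\alpha\ge N$, (6) gives
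$$
\sqrt{v(\varphi_0-\zeta)}\le N^{-1/2}+\frac mq(B2^{-J})^{1/2}\le2N^{-1/2}.
$$
The total mass of $\varphi_0-\zeta$ is at least $1/2$. Dividing by it gives $\varphi\in\Gamma(r,\eta)$ with $v(\varphi)\le16/N$. □

### 5.4 The proofs of Theorems 1 and 2

*Proof of Theorem 1* For $\alpha\le2$, combine Lemma 3 and (10). For $\alpha>2$, the upper bound on $G_\alpha$ is Proposition 1 when $\eta\le1$ and Lemma 3 when $\eta>1$. The lower bound follows from Propositions 2 and 3, because $G_\alpha$ is nondecreasing in $\eta$. □

*Proof of Theorem 2* (i) Write $L=L_\sigma$, and identify signed measures on $\Lambda_r$ with vectors. We first find $\zeta$ such that
$$
v(\zeta)\le x^2,\qquad K\zeta\in[L,L+\Delta]^{\Lambda_r}. \tag{13}
$$
The set $\{K\zeta:v(\zeta)\le x^2\}$ is compact and convex, with support function $x\sqrt{v(\cdot)}$. If it missed the box in (13), strict separation would give $\xi$ with
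$$
L\,\xi(\Lambda_r)-\Delta\|\xi^-\|>x\sqrt{v(\xi)} .
$$
Then $\xi(\Lambda_r)>0$, and $\xi/\xi(\Lambda_r)$ would contradict (4). This proves (13).

Next, we construct a sequence in $\mathcal Q(\Delta)$ that is hard to distinguish from $Q_\sigma$. With expectations taken under $Q_\sigma$, put
$$
S=\sum_\lambda\zeta_\lambda\psi_\lambda,\qquad\bar S=S\,I(D>1/k),\qquad p_n=\frac{1+k^{-1/2}\bar S}{1+k^{-1/2}E\bar S}.
$$
We have $\sup|\bar S|=O(\log k)$, so for large $n$, $p_n$ is the density of a law $Q_n'$ with respect to $Q_\sigma$. Moreover, $\sup|p_n-1|\to0$, $(n/k)ES^2=v(\zeta)$, and $(n/k)E(S-\bar S)^2=O(k^{-1}\log^2k)$. A Taylor expansion therefore gives
$$
\sum_{i=1}^n\log p_n(U_i)=k^{-1/2}\sum_{i=1}^nS(U_i)-\tfrac12v(\zeta)+o_P(1). \tag{14}
$$
By Lemma 1 and Le Cam's third lemma (van der Vaart 1998, Example 6.7), the vector $(\sqrt k\{\alpha H_n(\lambda)-1\})_{\lambda\in\Lambda_r}$ converges to $N(K\zeta,K)$ under $Q_n'$.

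Let $\alpha_n=\alpha/(1+L/\sqrt k)$ and $\rho_n=n^{2/\alpha}$. Obtain $Q_n$ from $Q_n'$ by replacing each radius $R>\rho_n$ with $\rho_n(R/\rho_n)^{\alpha/\alpha_n}$, keeping the direction. Since $p_n$ is constant on $\{R>\rho_n\}$, B1 holds. The $n$-fold products of $Q_n$ and $Q_n'$ differ by $O(1/n)$ in total variation. Hence B2 holds with $b=K\zeta-L\mathbf 1$, which lies in $[0,\Delta]^{\Lambda_r}$ by (13).

If $T_n$ is valid, the test that rejects $Q_n$ when $T_n<1/\alpha_n$ has asymptotic level at most $\Phi(-z)$. By (14) and the Neyman–Pearson lemma, its asymptotic power at $Q_\sigma$ is at most $\Phi(\sqrt{v(\zeta)}-z)\le\Phi(x-z)$. Its rejection region is exactly $\{\sqrt k(\alpha T_n-1)<L\}$, which proves the inequality.

For the converse, take $\varphi\in\Gamma(r,\infty)$, $c=z\sqrt{v(\varphi)}+\Delta\|\varphi^-\|$ and $T_n=(1+c/\sqrt k)H_n(\varphi)$. Under B2, $\sqrt k(\alpha_nT_n-1)$ converges to $N(\varphi'b+c,\,v(\varphi))$. Since $\varphi'b\ge-\Delta\|\varphi^-\|$, the bound $T_n$ is valid. At $Q_\sigma$, the $\Phi(x-z)$-quantile of the limit is $x\sqrt{v(\varphi)}+\Delta\|\varphi^-\|$, which can be made arbitrarily close to $L$.

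(ii) Since $K\le1$, we have $\sqrt{v(\varphi^-)}\le\|\varphi^-\|$. As $\|\varphi^+\|\ge1$, it follows that
$$
\sqrt{v(\varphi^+/\|\varphi^+\|)}\le\sqrt{v(\varphi)}+\|\varphi^-\| .
$$
For $\Delta\ge x$, the infimum in (4) may thus be restricted to the compact set $\Gamma(r,0)$. Theorem 1 gives the stated order.

(iii) Put $\delta=\Delta/x$. By the definitions,
$$
x^{-1}\inf_\sigma L_\sigma=\inf_{0\le\eta<\infty}\big\{G_\alpha(d,r,\eta)^{-1/2}+\delta\eta\big\}.
$$
By Theorem 1 and $r\ge\sqrt d$, this has the order of
$$
\min\Big[\{d\chi_\alpha(\sqrt d)\}^{-1/2},\ \inf_{0<\eta\le1}\{(\eta d)^{-\alpha/4}+\delta\eta\}\Big].
$$
For $\delta=0$, the inner infimum is $d^{-\alpha/4}$. For $\delta>0$, its two terms are equal at $\eta_0=d^{-1}(d/\delta)^{4/(\alpha+4)}$, with common value $(\delta/d)^{\alpha/(\alpha+4)}$. The inner infimum is at least this value and at least $d^{-\alpha/4}$. The choice $\eta=\eta_0\wedge1$ shows that it is at most twice their sum. □
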